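# The Amit–Gutfreund–Sompolinsky formula and the zero-temperature parallel dynamics of the Little–Hopfield model: a 7/3 law at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the zero-temperature parallel dynamics of the Little–Hopfield model, storing $\alpha N$ random binary patterns, with the Amit–Gutfreund–Sompolinsky (AGS) equations. The limit $N\to\infty$ is taken at fixed time. For every load and every randomly corrupted cue, the main overlap and the residual variance have no joint limit point that solves these equations. Our main result is the size of the discrepancy in the overlap as $\alpha\to0$. Let $\varepsilon=e^{-1/(2\alpha)}$. For each fixed even $T\ge4$, the largest discrepancy over all times $t\ge T$ is $\varepsilon^{e_T+o(1)}$. The exponents $e_T$ are explicit. They increase to $7/3$ if the network starts at the pattern, and to $(7+m_0^2)/3$ if it starts from a cue of overlap $0<m_0<1$. The AGS overlap is therefore correct through second order in $\varepsilon$ at all late times. At fixed times the next term oscillates with period two, and its sign depends on the cue. We leave open whether this term survives as $t\to\infty$ at fixed $\alpha$.

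## 1. Introduction

In this paper we ask how well the replica-symmetric theory of Amit, Gutfreund and Sompolinsky (AGS) [1] describes the state reached by the zero-temperature parallel dynamics of the Little–Hopfield (LH) model [2, 3]. The obstacle is the feedback. The field on a neuron contains a Gaussian noise and a discrete memory of its earlier states, and the number of order parameters grows without bound in time.

The first two steps were calculated in [4]. Recursions for all times were then obtained by approximating the noise. Amari and Maginu [5] dropped the memory. Patrick and Zagrebnov [6] kept it, but assumed it independent of the Gaussian part. The missing correlations were restored in [7], and the exact equations are reviewed in [8]. These equations can now be justified at each fixed time [9, 10], but this gives no control as $t\to\infty$.

Patrick and Zagrebnov argued in [11] that the AGS formula should arise in this limit. They returned to the question in [6], where their recursions did not allow them to decide it. The AGS equations do follow from a stationarity assumption combined with a Maxwell rule [12]. On the other hand, replica symmetry is expected to be weakly broken at zero temperature [13, 14]. The rigorous dynamical results known to us stop at the leading order: for small $\alpha$, errors are corrected down to a fraction of about $\varepsilon=e^{-1/(2\alpha)}$ [15, 16]. Results on local minima [17] and on the free energy [18] do not identify the state that a trajectory selects.

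We answer the question in two parts, always taking $N\to\infty$ first. The AGS equations are never satisfied in the long-time limit (theorem 1). Nevertheless, for small $\alpha$ the AGS overlap is accurate to better than $\varepsilon^2$, uniformly in $t\ge4$, and we find the exact exponent of the uniform error over $t\geq T$ (theorem 2). This accuracy comes from a cancellation, since the memory term alone is large enough to shift the overlap by $\varepsilon^2$.

The exponent $7/3$ arises as follows. Start at the pattern and consider a neuron whose late field is almost zero. Its initial state biases its state at time 2. At an odd time $u$, the earlier state lies so close to the threshold that it can be passed on only with probability of order $\varepsilon^{2^{-u-1}}$. The product of these probabilities over odd $u$ is $\varepsilon^{1/3}$, and it multiplies the bare shift $\varepsilon^2$.

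Some ingredients are borrowed. Lemma 4.1 expresses the de Almeida–Thouless instability [19] through the conditioning used by Bolthausen [20]. It is related to the algorithmic inaccessibility of gapped states [21]. Section 4 also uses Gaussian isoperimetry [22]. Lemma 6.1 is a variant of the no-passing argument for driven interfaces [23].

Section 2 fixes the notation and states the results. Section 3 introduces the process of a single neuron, and section 4 proves theorem 1. In section 5 we estimate the noise and the memory uniformly in time. Section 6 proves theorem 2, and section 7 contains some remarks.

## 2. The problem and the results

Let $\xi_i^p$, $i\le N$, $p\le M$, be independent symmetric signs. The dynamics is

$$s_i(t+1)=\operatorname{sign}\sum_{j\ne i}J_{ij}s_j(t),\qquad J_{ij}=\frac1N\sum_{p\le M}\xi_i^p\xi_j^p. \tag{1}$$

Ties may be broken arbitrarily. The variables $\xi^1_is_i(0)$ are independent of each other and of the patterns, with mean $m_0\in(0,1]$. As in [6], '$\alpha$'-lim denotes $N\to\infty$ with $M/N\to\alpha$. The main overlap and the variance of the residual overlaps are

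$$m(t)=\text{'}\alpha\text{'-lim}\,\frac1N\sum_i\xi_i^1s_i(t),\qquad D(t)=\text{'}\alpha\text{'-lim}\,\frac1M\sum_{p\ge2}\Big(\frac1{\sqrt N}\sum_i\xi_i^ps_i(t)\Big)^2. \tag{2}$$

Both limits exist in probability, see section 3.

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function, and put $\operatorname{erf}=2\Phi-1$. The zero-temperature AGS equations are

$$m=\operatorname{erf}y,\qquad y=m/\sqrt{\alpha D},\qquad \sqrt{\alpha D}=\sqrt\alpha+2\gamma(y). \tag{3}$$

They reduce to

$$y=f(y):=\frac{\operatorname{erf}y}{\sqrt\alpha+2\gamma(y)}.$$

Positive roots exist for $\alpha\le\alpha_c\approx0.138$. Let $y_*$ be the largest root and $m_*=\operatorname{erf}y_*$. As $\alpha\to0$ one has $1-m_*=\varepsilon^{1+o(1)}$. Finally, put $y_t=\operatorname{erf}^{-1}m(t)$.

**Theorem 1.** *(i) For all $\alpha>0$, $m_0\in(0,1]$ and $t\ge1$,*

$$\sqrt{\alpha D(t)}\le\sqrt\alpha+2\gamma(y_t)-\kappa\gamma(y_t)^3,\qquad\kappa=\frac{\sqrt\alpha}{1280(1+\sqrt\alpha)}. \tag{4}$$

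*Hence no limit point of $(m(t),D(t))$ solves (3).*

*(ii) If $m_0=1$ and $\alpha\le\alpha_c$, then $m(t)\ge m_*+c\gamma(y_*)^4$ for all $t\ge1$, with an absolute constant $c>0$.*

For the main result define

$$(e_\infty,\theta)=\begin{cases}(7/3,\ 1/4),&m_0=1,\\ \big((7+m_0^2)/3,\ 1-m_0^2/2\big),&m_0<1,\end{cases}\qquad e_T=e_\infty-\frac{\theta}{3}\,2^{4-T}. \tag{5}$$

**Theorem 2.** *Fix $m_0\in(0,1]$ and an even $T\ge4$. There are $C,c,\alpha_0>0$, depending only on $m_0$ and $T$, such that for $\alpha<\alpha_0$:*

*(i) $\sup_{t\ge T}|m(t)-m_*|\le\alpha^{-C}\varepsilon^{e_T}$;*

*(ii) $\pm(m(T)-m_*)\ge\alpha^{C}\varepsilon^{e_T}$, with sign $+$ if $m_0=1$ and sign $-$ if $m_0<1$;*

*(iii) $|m(T+1)-m_*|\le\varepsilon^{e_\infty+c}$.*

Since $T$ is arbitrary, every fixed cue satisfies $\limsup_t|m(t)-m_*|\le\varepsilon^{e_\infty-o(1)}$ as $\alpha\to0$. For $m_0=1$ the two theorems give

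$$\varepsilon^{4+o(1)}\le\liminf_{t\to\infty}\,(m(t)-m_*)\le\limsup_{t\to\infty}\,(m(t)-m_*)\le\varepsilon^{7/3-o(1)}. \tag{6}$$

## 3. Effective dynamics of one neuron

Let $s(0)=\pm1$ have mean $m_0$, and let $\varphi$ be an independent centred Gaussian process. Put $m(t)=Es(t)$ and define recursively

$$\rho(t)=s(t)+\sum_{u<t}G(t,u)\rho(u)=s(t)+\sum_{u<t}R(t,u)s(u), \tag{7}$$

$$E\varphi(t)\varphi(u)=\alpha E\rho(t)\rho(u), \tag{8}$$

$$s(t+1)=\operatorname{sign}\Big[m(t)+\varphi(t)+\alpha\sum_{u<t}R(t,u)s(u)\Big]. \tag{9}$$

Here $\sum_{u<t}G(t,u)\varphi(u)$ is the orthogonal projection of $s(t)$ on the span of $\varphi(0),\dots,\varphi(t-1)$. By (7),

$$R(t,v)=G(t,v)+\sum_{v<w<t}G(t,w)R(w,v). \tag{10}$$

These are the equations of [4, 8]. In them we take $\operatorname{sign}0=1$, and $\|\cdot\|$ is the $L^2$ norm.

**Lemma 3.1.** *The covariance (8) is non-degenerate, and $G,R\ge0$.*

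*Proof.* Suppose that $(\varphi(u))_{u<t}$ is non-degenerate. Then, given $s(0)$, every sign sequence $s(1),\dots,s(t)$ has positive probability. So $s(0),\dots,s(t)$ are linearly independent, and $(\varphi(u))_{u\le t}$ is non-degenerate.

Differentiation of the Gaussian density shows that $G(t,u)$ is the derivative of $Es(t)$ under a shift of $\varphi(u)$, with all coefficients in (9) held fixed. If $R(v,\cdot)\ge0$ for $v<t$, then $s(t)$ is non-decreasing in $\varphi$. Hence $G(t,\cdot)\ge0$, and $R(t,\cdot)\ge0$ by (10). ∎

**Proposition 3.2.** *The limits (2) exist and equal $Es(t)$ and $E\rho(t)^2$.*

*Proof.* We quote state evolution in the following form ([10, section 3]; see also [9]). Let $A$ be an $N\times(M-1)$ matrix with independent symmetric entries $\pm N^{-1/2}$, independent of $s(0)$. Let

$$\psi(t)=AA^{\mathsf T}s(t),\qquad s_i(t+1)=F_t(s_i(0),\psi_i(0),\dots,\psi_i(t)),$$

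where $F_t$ and its first three derivatives are bounded. Then, for fixed $t$, the empirical law of $(s_i(0),\psi_i(0),\dots,\psi_i(t))$ converges in probability, with second moments. In the limit $\psi=\varphi+\alpha\rho$, where the spins obey the same rules $F_t$, and (7), (8) hold with $G(t,u)=E\,\partial s(t)/\partial\varphi(u)$.

In the gauge $\xi^1\equiv1$, the field in (1) is $h_i(t)=N^{-1}\sum_js_j(t)+\psi_i(t)-(M/N)s_i(t)$. Run beside it the smooth network with the same initial state,

$$s^\eta(t+1)=\tanh(h^\eta(t)/\eta),\qquad h^\eta(t)=m(t)+\psi^\eta(t)-\alpha s^\eta(t).$$

By induction on $t$, its limit process converges to (7)–(9) as $\eta\to0$. Indeed, by lemma 3.1 the projection coefficients converge, and the field in (9) has no atom at zero.

The same induction gives $N^{-1}|s(t)-s^\eta(t)|^2\to0$ in probability, as $N\to\infty$ and then $\eta\to0$. For if this holds at time $t$, it holds for $h(t)-h^\eta(t)$, because the operator norm of $A$ is bounded with probability tending to one. For any $\delta>0$, the signs of the two fields differ at no more than $\#\{i:|h_i^\eta|\le\delta\}+\delta^{-2}|h-h^\eta|^2$ sites.

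Finally, $\alpha D(t)=E\,s(t)[\varphi(t)+\alpha\rho(t)]=\alpha E\rho(t)^2$ by (7) and (8). ∎

Put

$$\sigma_t=\sqrt{\alpha D(t)},\qquad g_t=\varphi(t)/\sigma_t,\qquad a_t=m(t)/\sigma_t,\qquad k(t,u)=\alpha R(t,u)/\sigma_t.$$

Then (9) becomes

$$s(t+1)=\operatorname{sign}\Big[x_t+\sum_{u<t}k(t,u)s(u)\Big],\qquad x_t=a_t+g_t. \tag{11}$$

We shall use two Gaussian identities. First, if $g$ is standard normal and $s=\pm1$ has mean $\operatorname{erf}y$, then

$$2\gamma(y)-Esg=2E\big[|g+y|;\ s\ne\operatorname{sign}(g+y)\big]. \tag{12}$$

Both sides equal $E(\operatorname{sign}(g+y)-s)(g+y)$. In particular,

$$\lambda_t:=\Big\|\sum_uG(t,u)\varphi(u)\Big\|=\sqrt\alpha\,\|\rho(t)-s(t)\|\le2\gamma(y_t). \tag{13}$$

Second, if $g,g'$ are standard normal with correlation $1-V$, differentiation in the correlation gives

$$\Psi_y(V):=2\Pr\{\operatorname{sign}(g+y)\ne\operatorname{sign}(g'+y)\}=\frac2\pi\int_{1-V}^1\frac{e^{-y^2/(1+r)}}{\sqrt{1-r^2}}\,dr.$$

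For $0\le V\le1$ it follows that

$$\frac4{\sqrt\pi}\,\gamma(y)\sqrt V\,e^{-y^2V/2}\le\Psi_y(V)\le4\gamma(y)\sqrt V. \tag{14}$$

## 4. Comparison with the AGS equations

By (8), the rule $U\rho(t)=\varphi(t)/\sqrt\alpha$ defines a linear isometry from the span of the spins to the span of the noises. The next lemma says that a spin cannot be a threshold function of its own noise.

**Lemma 4.1.** *For $t\ge1$, $E\,s(t)\,Us(t)\le2\gamma(y_t)-\gamma(y_t)^3/1280$.*

*Proof.* Write $s=s(t)$, $g=Us$, $y=y_t$, $\gamma=\gamma(y)$ and $q=\Pr\{s\ne\operatorname{sign}(g+y)\}$. Let $\mathcal F_v$ be generated by $s(0)$ and $\varphi(u)$, $u<v$.

Orthonormalize $s(0),s(1),\dots$ to $o_0,o_1,\dots$. Then $o_v$ is $\mathcal F_v$-measurable. The variables $Uo_w$ are independent standard normals, and those with $w<v$ generate $\mathcal F_v$ together with $s(0)$. Expand $s=\sum_{w\le t}c_wo_w$ and put

$$V_v=\sum_{w\ge v}c_w^2=\operatorname{Var}(g\mid\mathcal F_v).$$

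The distance from $s$ to $L^2(\mathcal F_v)$ is at most $\sqrt{V_{v+1}}$. The distance from $\operatorname{sign}(g+y)$ to this space is $\sqrt{\Psi_y(V_v)}$. Therefore

$$\sqrt{V_{v+1}}\ge\sqrt{\Psi_y(V_v)}-2\sqrt q.$$

By (14), $\Psi_y(\gamma^2/4)\ge\gamma^2$. If $q\le\gamma^2/16$, then $V_v\ge\gamma^2/4$ implies $V_{v+1}\ge\gamma^2/4$. This is impossible, since $V_0=1$ and $V_{t+1}=0$. So $q>\gamma^2/16$.

Moreover, $\Pr\{|g+y|\le\gamma/80\}\le\gamma^2/32$. Hence the right-hand side of (12) is at least $2(\gamma/80)(\gamma^2/32)$. ∎

*Proof of theorem 1.* (i) The projection of $s(t)$ on the span of all the noises is $\sqrt\alpha\,U(\rho(t)-s(t))$. Expanding $\alpha\|\rho(t)\|^2$ and using (13) and lemma 4.1, we get

$$\sigma_t^2=\alpha+2\sqrt\alpha\,E\,s(t)Us(t)+\lambda_t^2\le(\sqrt\alpha+2\gamma(y_t))^2-\sqrt\alpha\,\gamma(y_t)^3/640.$$

Since $2\gamma\le1$, this gives (4). A solution of (3) has finite $y$, so it cannot be a limit point.

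(ii) We first show that, for $m_0=1$ and $a>0$,

$$\min_{u\le t}a_u\ge a\quad\Longrightarrow\quad y_{t+1}\ge a. \tag{15}$$

Let $F(x_0,\dots,x_t)$ be the value of $s(t+1)$ given by (11) when $s(0)$ is replaced by $0$. The function $F$ is non-decreasing and almost everywhere odd, and $s(t+1)\ge F(g_0+a,\dots,g_t+a)$.

Write $g_u=\langle v_u,\zeta\rangle$, with unit vectors $v_u$ and a standard Gaussian vector $\zeta$. The set $\{\zeta:F(g)=1\}$ has measure $1/2$. On its $a$-neighbourhood we have $F(g_0+a,\dots,g_t+a)=1$. By the Gaussian isoperimetric inequality [22], the $a$-neighbourhood of a set of measure $1/2$ has measure at least $\Phi(a)$. This proves (15).

The function $\tilde f(y)=\operatorname{erf}y/[\sqrt\alpha+2\gamma(y)-\kappa\gamma(y)^3]$ increases for $y\ge0$. Put $\tilde y=\tilde f(y_*)$, so that $y_*<\tilde y\le\alpha^{-1/2}=a_0$. If $a_u\ge\tilde y$ for $u\le t$, then $y_{t+1}\ge\tilde y$ by (15). By (4), $a_{t+1}\ge\tilde f(y_{t+1})\ge\tilde y$. Hence $y_t\ge\tilde y$ for all $t\ge1$.

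Finally,

$$\tilde y-y_*\ge\frac{\kappa y_*\gamma(y_*)^3}{\sqrt\alpha+2\gamma(y_*)},\qquad\frac{\sqrt\alpha}{\sqrt\alpha+2\gamma(y_*)}=1-\frac{2y_*\gamma(y_*)}{\operatorname{erf}y_*}.$$

The last quantity is bounded below, because $y_*(\alpha)\ge y_*(\alpha_c)>0$. So $\tilde y-y_*\ge c_1\gamma(y_*)^3$ with an absolute $c_1>0$. Applying erf proves the claim. ∎

## 5. Noise and memory at small load

Fix $m_0$ and $T$. Put $L=\alpha^{-1/2}$, $B=\varepsilon^{m_0^2}$ and $|R|_t=\sum_uR(t,u)$. We use the following notation.

- $X\lesssim Y$, or $X=\tilde O(Y)$, means $|X|\le\alpha^{-C}Y$ for all small $\alpha$ (surely, if $X$ is random).
- $X\approx Y$ means $X>0$ and $X\lesssim Y\lesssim X$.
- $X\ll Y$ means $X\lesssim\varepsilon^cY$ for some $c>0$.

The constants and the threshold on $\alpha$ depend only on $m_0$ and $T$. In particular, *all estimates are uniform in $t$*.

If $|a-L|\le1/L$, then $\gamma(a)\approx\Phi(-a)\approx\varepsilon$. Since $f<L$ and $f(L-1/L)=L+\tilde O(\varepsilon)$, we have $y_*=L+\tilde O(\varepsilon)$.

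The first step is explicit:

$$m(1)=\operatorname{erf}(m_0L),\qquad G_1:=R(1,0)=2L\gamma(m_0L),\qquad D(1)=1+2m_0m(1)G_1+G_1^2. \tag{16}$$

Thus $1-m(1)\approx B$, $G_1\approx B$ and $a_1=L+\tilde O(B)$.

**Lemma 5.1.** *For $t\ge2$ we have $1-m(t)\approx\varepsilon$, $|R|_t\lesssim\varepsilon$ and $a_t=L+\tilde O(\varepsilon)$.*

*Proof.* Assume that $1-m(u)\le\alpha^2$ and $|R|_u\le\alpha^2$ for $1\le u<t$. This holds for $t=2$ by (16). Since $|L\sigma_u-1|\le|R|_u$, equation (11) gives $s(t)=\operatorname{sign}[L+g_{t-1}+O(\alpha^{3/2})]$ with an absolute constant. Hence $1-m(t)\approx\varepsilon$ and $\gamma(y_t)\approx\varepsilon$.

The assumption also gives $E\rho(u)\rho(t-1)\ge m_0/2$ for all $u<t$. By lemma 3.1 and (12),

$$\frac{\alpha m_0}2\sum_uG(t,u)\le E\,s(t)\varphi(t-1)\le2\gamma(y_t)\sigma_{t-1}.$$

So $|R|_t\le(1+\alpha^2)\sum_uG(t,u)\lesssim\varepsilon$. The constants do not depend on $t$, and the induction closes. The estimate for $a_t$ follows. ∎

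Define scales $d_u$ by

$$(d_0,d_1)=\begin{cases}(\varepsilon^{1/2},\varepsilon^{3/4}),&m_0=1,\\(1,B^{1/2}),&m_0<1,\end{cases}\qquad d_{u+1}=(\varepsilon d_u)^{1/2}\quad(u\ge1).$$

Put $\nu_u=\varepsilon/d_u$. Then $\nu_1=\varepsilon^\theta$ and $\nu_{u+1}=\nu_u^{1/2}$ for $u\ge1$. Also $\varepsilon\ll d_{u+1}\ll d_u$ for $u\le T$, and $B\ll d_1$. Write $\delta(u,t)=\Pr\{s(u)\ne s(t)\}$.

**Lemma 5.2.** *For $u\le T$ and all $t>u$,*

$$\delta(u,t)\approx d_u^2,\qquad\|g_u-g_t\|=2\delta(u,t)^{1/2}(1+o(1)).$$

*Proof.* We have $g_u=U\hat\rho(u)$, where $\hat\rho=\rho/\|\rho\|$. By (16) and lemma 5.1,

$$\hat\rho(u)-\hat\rho(t)=s(u)-s(t)+\tilde O(|R|_u+|R|_t),\qquad |R|_u+|R|_t\ll d_u. \tag{17}$$

So the first assertion implies the second.

The first assertion holds for $u=0$ by (16) and lemma 5.1. If $m_0<1$ it holds for $u=1$ in the same way, since then $\varepsilon\ll B$.

For the remaining steps, suppose it holds for $u$. The spins $s(u+1)$ and $s(t+1)$ are the signs of $L+g_u$ and $L+g_t$, up to shifts that are $\ll d_u$. By (14), the unshifted signs differ with probability $\approx\varepsilon d_u=d_{u+1}^2$. The shifts change this probability by an amount $\ll\varepsilon d_u$. ∎

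By the triangle inequality, the upper bounds $\delta(v,t)\lesssim d_u^2$ and $\|g_v-g_t\|\lesssim d_u$ hold for all $v,t\ge u$.

**Lemma 5.3.** *For $v\le T$ and $t\ge\max(v+2,3)$ we have $R(t,v)\lesssim\varepsilon\nu_v$. Moreover, $R(2,0)\lesssim\varepsilon B$.*

*Proof.* Shift $x_v$ by $\eta>0$. This changes $s(t)$ only if two events occur.

- The spin $s(v+1)$ changes. Then $x_v$ lies within $\eta$ of one of at most $2^v$ fixed numbers.
- The memory can decide $s(t)$. Then $|x_{t-1}|\le\sum_wk(t-1,w)\lesssim\varepsilon$.

On the strip given by the second event, the density of $x_{t-1}$ is $\approx\varepsilon$. By lemma 5.2, the conditional standard deviation of $x_v$ is $\approx d_v$. Letting $\eta\to0$, we get $G(t,v)\lesssim\varepsilon^2/d_v=\varepsilon\nu_v$.

In (10), the terms with $w\ge2$ total $\tilde O(\varepsilon^2)$. The term $w=1$ occurs only for $v=0$, and for $t\ge3$ it is $\tilde O(\varepsilon\nu_1B)=\tilde O(\varepsilon^2)$. Since $\nu_v\ge\varepsilon$, the first claim follows. Finally, $G(2,0)=0$, so $R(2,0)=G(2,1)G_1\lesssim\varepsilon B$. ∎

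**Lemma 5.4.** *We have $a_2=y_*+\tilde O(\varepsilon B)$, and $a_t=y_*+\tilde O(\varepsilon^2)$ for $t\ge3$. Also $|R|_t\approx\varepsilon$ for $t\ge2$, and $k(u,u-1)\approx\varepsilon$ for $3\le u\le T$.*

*Proof.* Put $\eta=B$ if $t=2$, and $\eta=\varepsilon$ if $t\ge3$. Then $s(t)=\operatorname{sign}[y_*+g_{t-1}+\tilde O(\eta)]$. Therefore $y_t=y_*+\tilde O(\eta)$ and $m(t)=m_*+\tilde O(\varepsilon\eta)$.

By (12) and (13),

$$2\gamma(y_t)\ge\lambda_t\ge E\,s(t)g_{t-1}=2\gamma(y_t)+\tilde O(\varepsilon\eta^2).$$

So $\lambda_t=2\gamma(y_*)+\tilde O(\varepsilon\eta)$.

Next, $E\rho(t)s(t)\le\|\rho(t)\|\le1+\|\rho(t)-s(t)\|$ and $\|\rho(t)-s(t)\|\le|R|_t$. These give

$$0\le\sqrt\alpha+\lambda_t-\sigma_t\le2\sqrt\alpha\sum_uR(t,u)\delta(u,t).$$

By lemmas 5.1–5.3, the last sum is $\tilde O(\varepsilon B+\varepsilon d_1^2)$ for $t=2$. For $t\ge3$ it is $\tilde O(\varepsilon\nu_0d_0^2+\varepsilon\nu_1d_1^2+\varepsilon d_2^2)$. In both cases it is $\tilde O(\varepsilon\eta)$. Hence $a_t=f(y_*)+\tilde O(\varepsilon\eta)$, and $f(y_*)=y_*$.

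Finally, $|R|_t\ge L\lambda_t\approx\varepsilon$, while $R(u,v)\ll\varepsilon$ for $v\le u-2$ and $3\le u\le T$. This gives the last two claims. ∎

## 6. The exponent of the discrepancy

### 6.1. Reduction to a threshold

Fix $t\ge3$ and put $z=x_t$. For $u\le t$ let

$$C_u=Eg_ug_t,\qquad W_u=g_u-C_ug_t,\qquad p_u=a_u-C_ua_t+k(u,0)s(0),$$

with $k(0,0)=0$. Then $m_0/3\le C_u\le1$ and $W_t=0$, and $z$, $W$, $s(0)$ are independent. Equation (11) reads

$$s(u+1)=\operatorname{sign}\Big[C_uz+W_u+p_u+\sum_{1\le v<u}k(u,v)s(v)\Big],\qquad0\le u\le t. \tag{18}$$

We also consider (18) with $p$ replaced by $0$ and by $p^\circ=(0,p_1,0,\dots,0)$, keeping all other coefficients fixed.

In each of the three systems the spins are non-decreasing in $z$. Thus $s(t+1)=\operatorname{sign}(z-Z)$ for $z\ne Z$, with a threshold $Z(p)$, $Z(0)$ or $Z(p^\circ)$ that depends on $W$ and $s(0)$. All three thresholds lie in a deterministic interval $[-w,w]$ with $w\lesssim\varepsilon$. Integrating over $z$ and using lemma 5.4, we obtain

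$$m(t+1)=E\operatorname{erf}(a_t-Z(p))=m_*-2\gamma(a_t)\,EZ(p)+\tilde O(\varepsilon^3). \tag{19}$$

The threshold $Z(0)$ is an odd function of $W$, so

$$EZ(0)=0. \tag{20}$$

This is the cancellation mentioned in the introduction. It remains to estimate the effect of $p$.

For odd $j$ put

$$Q_j=\frac{\varepsilon B}{d_1}\,\nu_3\nu_5\cdots\nu_j,\qquad Q_\infty=Q_j\nu_j^{1/3},\qquad\Theta=Q_1\nu_2,$$

where $Q_1=\varepsilon B/d_1$. The value of $Q_\infty$ does not depend on $j$. Let $n=T-3$. Comparing exponents, one finds

$$\varepsilon Q_n=\varepsilon^{e_T},\qquad\varepsilon Q_\infty=\varepsilon^{e_\infty},\qquad\varepsilon^2\ll Q_\infty\le Q_n, \tag{21}$$

$$Q_j\nu_{j+1}\ll Q_\infty\quad(j\le n),\qquad\max(\varepsilon\nu_0,\ \varepsilon d_2)\le\Theta\ll Q_\infty. \tag{22}$$

**Lemma 6.1.** *Let $p',p''$ be two of the three vectors, and fix $W$ and $s(0)$. Let $\mathcal N,\mathcal I\subset\{0,\dots,t-1\}$ be disjoint. Suppose that for each $u\in\mathcal N$ the spin $s(u+1)$ takes one value for both vectors and all $|z|\le w$. Then*

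$$|Z(p')-Z(p'')|\le\Delta:=\frac3{m_0}\max_{u\le t,\ u\notin\mathcal N\cup\mathcal I}\Big[|p'_u-p''_u|+2\sum_{v\in\mathcal I}k(u,v+1)\Big],$$

*where $k(u,v)=0$ for $v\ge u$.*

*Proof.* Let $z$ and $z+\Delta$ lie in $[-w,w]$. We claim that for $u\notin\mathcal I$ the spin $s(u+1)$ at $(z+\Delta,p'')$ is at least its value at $(z,p')$. For $u\in\mathcal N$ they are equal. For the other $u$ this follows by induction, because $k\ge0$ and the gain $C_u\Delta$ in (18) covers both the change of $p_u$ and the spins indexed by $\mathcal I$. Taking $u=t$ gives $Z(p'')\le Z(p')+\Delta$. Now exchange the two vectors. ∎

### 6.2. The biases and the noise

We claim that

$$p_0\lesssim\varepsilon,\qquad p_1=\bar p\,(1+o(1)),\qquad p_2\lesssim d_2^2,\qquad p_u\lesssim\Theta\quad(u\ge3). \tag{23}$$

Here $\bar p$ is deterministic and $|\bar p|\approx B$. It is positive for $m_0=1$ and negative for $m_0<1$.

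For $u=0$, use $a_0=m_0L$ and $C_0=E\,s(0)\hat\rho(t)=m_0+\tilde O(\varepsilon)$. For $u\ge1$ we have

$$p_u=(a_u-a_t)+(1-C_u)a_t+k(u,0)s(0).$$

Lemmas 5.2–5.4 give $p_2\lesssim\varepsilon B+d_2^2\lesssim d_2^2$. For $u\ge3$ they give $p_u\lesssim\varepsilon^2+d_3^2+\varepsilon\nu_0\lesssim\Theta$, since $d_3^2=\varepsilon d_2$. For $u=1$ there are two cases.

- If $m_0=1$, then (16) gives $a_1=f(L)+\tilde O(\varepsilon^2)=y_*+\tilde O(\varepsilon^2)$. Also $1-C_1\lesssim\varepsilon^{3/2}$. So we may take $\bar p=k(1,0)\approx\varepsilon$.
- If $m_0<1$, then $1-m(1)\le\alpha G_1/m_0$. By (16), $a_1-a_t=-m_0LG_1(1+o(1))$. By lemma 5.2, $(1-C_1)a_t=O(\sqrt\alpha\,G_1)$, and the same bound holds for $k(1,0)$. So we may take $\bar p=-m_0LG_1$.

This proves (23).

From now on $t\ge n+2$. For $u\le T$ with $u<t$, lemma 5.2 gives $\operatorname{Var}W_u\approx d_u^2$. For $u<v\le n$,

$$EW_uW_v=E(g_u-g_t)(g_v-g_t)-(1-C_u)(1-C_v),$$

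$$|E(s(u)-s(t))(s(v)-s(t))|\le4\delta(v,t)\ll d_ud_v.$$

By (17), the correlation of $W_u$ and $W_v$ is therefore $\ll1$. Consequently the joint density of $W_1,W_3,\dots,W_j$, for odd $j\le n$, is $\lesssim(d_1d_3\cdots d_j)^{-1}$ everywhere. It is $\approx(d_1d_3\cdots d_j)^{-1}$ on any region where each $|W_u|\ll d_u$.

Let $w_u$ be a deterministic bound for $w+|p_u|+\sum_{v\ge1}k(u,v)$. We can take $w_1\lesssim B$, and $w_u\lesssim\varepsilon$ for $u\ne1$. Put $A_u=\{|W_u|\le w_u\}$. Off $A_u$ we have $s(u+1)=\operatorname{sign}W_u$ in all three systems for $|z|\le w$, so $u$ may be placed in $\mathcal N$. The density bounds give

$$\Pr A_0\lesssim\nu_0,\qquad\Pr A_2\lesssim\nu_2,\qquad\Pr(A_1\cap A_3\cap\dots\cap A_j)\lesssim Q_j/\varepsilon\quad(j\le n\text{ odd}). \tag{24}$$

### 6.3. Upper bounds

We compare $Z(p)$ with $Z(0)$. On $A_0$ we use the trivial bound $2w$. This contributes $\tilde O(\varepsilon\nu_0)=\tilde O(\Theta)$ to the expected difference.

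Off $A_0$, suppose that one of $A_1,A_3,\dots,A_n$ fails, and let $A_\ell$ be the first to fail. Apply lemma 6.1 with $\mathcal I=\{1,3,\dots,\ell-2\}$, which is empty if $\ell=1$. Take $\mathcal N=\{0,\ell\}$, adding the index $2$ if $A_2$ fails.

No remaining index $u$ is an odd number $\le\ell$. Hence a non-zero coefficient $k(u,v+1)$ with $v\in\mathcal I$ has $u\ge(v+1)+2$. By lemma 5.3 it is $\lesssim\varepsilon\nu_{\ell-1}$. With (23) we get

$$|Z(p)-Z(0)|\lesssim\Theta+d_2^2\mathbf 1_{A_2}+\varepsilon\nu_{\ell-1}\mathbf 1_{\{\ell\ge3\}}. \tag{25}$$

By (24), the second term has expectation $\lesssim\varepsilon d_2\le\Theta$. For each $\ell\ge3$, the third term contributes $\lesssim Q_{\ell-2}\nu_{\ell-1}$. By (22), all the contributions so far are $\ll Q_\infty$.

There remains the event $A_1\cap A_3\cap\dots\cap A_n$. On it the trivial bound contributes $\tilde O(Q_n)$. Thus $E|Z(p)-Z(0)|\lesssim Q_n$ for every $t\ge n+2=T-1$. Together with (19)–(21), this proves part (i) of theorem 2.

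If $t=T$, we can do better on this last event, off $A_0$. Put all odd indices below $t$ in $\mathcal I$. Take $\mathcal N=\{0\}$, again adding $2$ if $A_2$ fails. The remaining indices $u$ are even, and a non-zero coefficient $k(u,v+1)$ has $v+1\le u-2\le n+1$. So (25) holds with $\ell=n+2$, and its third term contributes $\lesssim Q_n\nu_{n+1}\ll Q_\infty$. Hence $E|Z(p)-Z(0)|\ll Q_\infty$, which proves part (iii).

### 6.4. Lower bound

Let $t=T-1=n+2$. The vectors $p$ and $p^\circ$ agree at the index $1$. Off $A_0$, apply lemma 6.1 to them with $\mathcal I$ empty and $\mathcal N=\{0\}$, adding $2$ if $A_2$ fails. On $A_0$ use the trivial bound. As above,

$$E|Z(p)-Z(p^\circ)|\lesssim\Theta\ll Q_n. \tag{26}$$

By monotonicity and (23), $\operatorname{sign}(\bar p)\,[Z(0)-Z(p^\circ)]\ge0$ for all $W$ and $s(0)$. We exhibit an event on which this difference is large. Put

$$\eta=\tfrac18\min\{|\bar p|,\ k(3,2),\ k(5,4),\dots,k(t,t-1)\}.$$

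By lemma 5.4, $\eta\approx\varepsilon$. Consider the event

$$|W_1+\bar p/2|\le|\bar p|/8,\qquad|W_u|\le\eta\quad(u=3,5,\dots,n).$$

By the density estimate of section 6.2, its probability is $\approx Q_n/\varepsilon$.

On this event let $|z|\le\eta$. Then $s(2)=-\operatorname{sign}\bar p$ in the system $0$, and $s(2)=\operatorname{sign}\bar p$ in the system $p^\circ$. For odd $u$ with $3\le u\le t$, we have $|C_uz+W_u|\le k(u,u-1)/4$. By lemma 5.3, the other memory terms in (18) are $\ll\varepsilon$. Hence $s(u+1)=s(u-1)$ in both systems.

The two values of $s(T)$ therefore differ for all $|z|\le\eta$, and $|Z(0)-Z(p^\circ)|\ge2\eta$. Taking expectations and using (20) and (26), we obtain

$$-\operatorname{sign}(\bar p)\,EZ(p)\ge\alpha^CQ_n$$

for some $C$. By (19) and (21), this is part (ii). Theorem 2 is proved. ∎

## 7. Conclusion

We begin with two consequences for the picture proposed in [6].

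*Remark 7.1.* Suppose that the memory $\mu_t=\sum_uk(t,u)s(u)$ were independent of $g_t$, as in the ansatz of [6]. For $t\ge3$, lemma 5.4 would give

$$m(t+1)-m_*=2\gamma(a_t)E\mu_t+\tilde O(\varepsilon^3)\approx\varepsilon^2.$$

This contradicts theorem 2, since $e_4>2$. So at small load the independence fails at every $t\ge3$. The neglected correlation is what restores the AGS formula at second order.

*Remark 7.2.* It was suggested in [6] that a neuron flips independently at different times when $\alpha\to0$. The opposite holds. For $2\le u<t$, lemmas 5.1 and 5.2 give $\delta(u,t)\ll\varepsilon\approx\Pr\{s(u)=-1\}$. A neuron that is wrong at time $u$ is wrong at any given later time with conditional probability tending to one.

At zero temperature, then, the AGS equations are never the long-time limit of the parallel dynamics. At small load their overlap is correct through second order in $\varepsilon$. The leading correction at fixed even times records the initial condition. It is positive after a perfect cue and negative after a corrupted one, and it is of smaller order at odd times.

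Several questions remain open. We have not proved that $m(t)$ converges, even along even times. The exponent $e_T$ is exact for the supremum over $t\ge T$, but for $t\to\infty$ at fixed $\alpha$ we have only the upper bound and, for $m_0=1$, the window (6). Closing that window requires deciding whether the network keeps the trace of its first steps for ever. We have also not treated the opposite order of the limits $N\to\infty$ and $t\to\infty$, or positive temperature.
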